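# Sparse switching fabrics for a quantum network hub and their performance analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) lets $N$ communication qubits share $C$ Bell state analyzers. Its queueing analysis assumes that any pair of qubits can be given any analyzer. We ask to how many analyzers, $d$, each qubit must be wired, when the fabric has a single stage and sessions are never moved. Let $N\ge 4C$ be polynomial in $C$.

First consider critically loaded homogeneous traffic, with strict reservation, one qubit per node and exponential session durations. Once $d$ exceeds a constant multiple of $\sqrt{C\ln C}$, the least possible blocking probability is $\Theta(C^{-1/2}+C/d^2)$. Fully wired performance therefore sets in at $d\approx C^{3/4}$.

Next suppose that one fabric must imitate a fully wired hub, using $o(\sqrt C)$ spare analyzers, for every strict-reservation Poisson traffic pattern of bounded node load. The threshold is then $C^{3/4}\sqrt{\ln N}$.

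Finally, one more factor $\sqrt{\ln N}$ suffices to make the imitation exact for every request sequence, by a rule that is not known to be efficient. The sparse hub then inherits the blocking probabilities and the insensitivity of the fully wired one.

## 1 Introduction

Quantum network applications consume entanglement between distant nodes. One way to produce it is for two nodes to send a photon each to the same Bell state analyzer (BSA). An EGS [2] is a hub that keeps a pool of such resources and lends them to pairs of nodes. Gauthier, Vasantam and Vardoyan [1] proposed to allocate the resources on demand. They modelled the hub as an Erlang loss system with a limited number of qubits at each node, and derived blocking probabilities that are insensitive to the distribution of session durations.

Their model, like the architecture in [2], takes the switching fabric to be complete. Built as a crossbar, this fabric has $NC$ crosspoints. In this work, we ask how many of them the performance of the hub depends on.

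Two features of the EGS shape the answer. A session needs a resource that *both* of its qubits can reach, so wiring each qubit to $d$ resources leaves a typical pair with about $d^2/C$ choices. A well-used hub also has very few idle resources, about $\sqrt C$ at critical load. For one of those choices to be idle, we expect to need $d^2/C\gtrsim\sqrt C$, that is, $d\gtrsim C^{3/4}$. We show that this exponent is correct, and that a logarithmic correction appears when the traffic is not known in advance.

We assume $N\ge4C$, and in this summary also that $N$ is polynomial in $C$. We make the following contributions:

- **Known traffic.** For critically loaded homogeneous traffic with strict reservation, one qubit per node and exponential durations, we determine the order of the least blocking probability for $d\gtrsim\sqrt{C\ln C}$. Its ratio to that of the fully wired hub tends to $1$ if $d\gg C^{3/4}$ and to infinity if $d\ll C^{3/4}$ (Theorems 1 and 2).
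- **Unknown traffic.** With one qubit per node and $\sqrt{C\ln N}\le d\le C/10^5$, every fabric has a traffic pattern of bounded node load under which $\Omega((C/d)^2\ln(N/d))$ resources are useless. Under strict reservation, a first-fit rule matches this order when the number of spare resources is at most $C^{2/3}$. Its error rate is exponentially small in that number (Theorems 3 and 4).
- **Arbitrary request sequences.** With $\Delta$ spare resources and $d=O\big(C\sqrt{\ln N\,\ln(2eC/\Delta)/\Delta}\big)$, a sparse hub can make exactly the decisions of a fully wired hub with $C-\Delta$ resources. This holds in all three service models of [1], for any numbers of qubits per node (Theorem 5).

Section 2 reviews related work, and Sections 3 and 4 describe the system and the model. Section 5 contains the analysis, and Section 6 concludes. Two probabilistic estimates are deferred to the appendices.

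## 2 Background

A telephone exchange in which a call can reach only some of the lines is called a grading [3]. In a classical grading, the designer chooses the lines available to each traffic stream. Here the designer chooses only the sets of the individual qubits, and a stream receives the intersection of two of them. Our construction for known traffic uses levels of geometrically decreasing size, an idea familiar from progressive gradings and multilevel hashing [4]. We compare the number of spare resources with $\sqrt C$, the usual safety margin of a large service system [5].

As a graph, our fabric is a switching network of depth two whose middle vertices are the resources. Mitchell and Wild [6] studied this structure for bidirectional telephone systems. For depth-two networks that realize every permutation of $n$ terminals, Pippenger and Yao [7] give size bounds $\Omega(n^{3/2})$ and $O(n^{3/2}\sqrt{\log n})$. Feldman, Friedman and Pippenger [8] achieve the same upper bound without rearranging calls. These results count crosspoints and leave the number of middle vertices free. In an EGS each middle vertex is a BSA, and we want all but a vanishing fraction of them to be usable at once. We know of no earlier trade-off between crosspoints and spare middle vertices in this regime.

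The proof of Theorem 5 builds on the method of tight sets from [8], on Haxell's use of it in nearly full host graphs [9], and on its tolerance of deletions (see also [10]). The method needs every large set of possible requests to reach almost all resources. This fails in an EGS, where all requests involving one qubit reach at most $d$ resources. We repair it by letting a qubit replace a large star of requests. The random choice of a set of resources in Theorem 3 follows the style of lower bounds for dispersers [11].

The closest work on BSA pools is by Koyama et al. [12]. They show that $N(N-2)/4$ two-by-two elements are necessary and sufficient for a planar multistage fabric that pairs all $N$ inputs and is reconfigured between rounds. We study a different architecture, in which sessions arrive and depart one at a time.

## 3 System Description

The hub has $C$ identical resources and one input *port* for each of the $N$ communication qubits of the attached nodes. A request names two free ports. Each photon passes through one crosspoint on its way from a port to a resource. Letting a crosspoint feed either input of a BSA changes the hardware count by at most a factor of two.

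**Definition 1 (Fabric).** A *fabric* assigns to each port $u$ the set $\Gamma(u)\subseteq\{1,\dots,C\}$ of resources wired to it. A pair $e=\{u,v\}$ can use the resources in $\Gamma(e)=\Gamma(u)\cap\Gamma(v)$. It *misses* a set $S$ of resources if $\Gamma(e)\cap S=\emptyset$. The *fan-out* of the fabric is the maximum of $|\Gamma(u)|$, and its *mean fan-out* is the average.

The hub of [1] is *fully wired*, with fan-out $C$. Our constructions bound the fan-out, while our lower bounds need only a bound on the mean fan-out.

## 4 Model and Assumptions

We use the traffic model of [1]. A flow $f$ joins two nodes and generates sessions according to a Poisson process of rate $\nu_f$. A request is submitted only if both nodes have a free qubit. The *blocking probability* is the fraction of submitted requests that are refused.

In the two *strict reservation* service models, an accepted session holds its resource for an independent random time $\xi_f$. The load of flow $f$ is $\rho_f=\nu_f\mathrm E\xi_f$. In the *jump-over* model, a session releases its resource during idle periods and asks for one again afterwards. Durations do not depend on which resource is used.

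**Definition 2 (Connection).** A *connection* is an uninterrupted period during which a pair of ports holds a resource. Simultaneous connections use disjoint pairs.

**Definition 3 (On-demand rule).** An *on-demand rule* either blocks a request $e$ or immediately gives it a free resource in $\Gamma(e)$. It knows neither durations nor future arrivals, and it never moves a connection. *First fit* chooses the lowest-numbered free resource in $\Gamma(e)$.

**Definition 4 (Node load).** The *node load* of a strict-reservation traffic pattern is
$$\int_0^\infty\max_k\sum_{f\ni k}\nu_f\,\mathrm P(\xi_f>x)\,dx,$$
where $k$ ranges over the nodes. If all flows have the same duration distribution, it equals $\max_k\sum_{f\ni k}\rho_f$.

**Definition 5 (Spare resources).** A hub runs with $\Delta$ *spare resources* if it refuses requests whenever $m=C-\Delta$ connections are in progress. Its *reference hub* is the fully wired hub with $m$ resources and the same traffic. Both start empty.

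Throughout, $C\ge2$, $N\ge4C$ and $\ell=\ln N$.

Our fabrics are chosen at random, with independent crosspoints. If $\mathrm E|\Gamma(u)|\le\mu$ for every port, then $\mathrm Ee^{|\Gamma(u)|}\le e^{2\mu}$. Markov's inequality and a union bound give
$$\mathrm P(\text{fan-out}>2\mu+2\ell)\le 1/N. \tag{1}$$

## 5 Analysis

We consider in turn a fabric designed for one traffic pattern, a fabric for all patterns of bounded node load, and a fabric for all request sequences.

### 5.1 Known Traffic with Strict Resource Reservation

In this subsection every node has one qubit, and durations have mean $1$. We first show that a fabric of fan-out $O(C/q+\ell)$ rarely blocks while much more than $q^2$ resources are idle.

**Theorem 1.** *Fix $a\ge1$. Suppose that durations are exponential, the node load is at most $a$, and the total load is at most $aC$. Suppose also that the flows avoiding any given $2C$ nodes have total load at least $C$. Let $q=2^L$, with $L\ge1$ an integer and $16aq^2\ln C\le C$.*

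*Then there is a fabric of fan-out $O_a(C/q)+2\ell$ with the following property under first fit. For every $y$, the stationary probability that at least $y$ resources are idle and yet some request would be blocked is at most*
$$(5q)^L\exp\Big(-\frac{y-q^2}{4q}\Big).$$

*Proof.* Let $n_i=\lfloor C(1-2^{-i})\rfloor$. For $1\le i\le L$, level $i$ consists of resources $n_{i-1}+1,\dots,n_i$. Put $s_i=q^2/2^i$, and include each crosspoint of level $i$ with probability
$$p_i=\min\Big\{1,\sqrt{\ln(2^{i+3}a)/s_i}\Big\}.$$
The remaining resources, at most $2C/q$ of them, are wired to every port. Level $i$ has at most $2C/2^i$ resources, so the expected number of crosspoints at a port is at most
$$\frac{2C}{q}\Big(1+\sum_{i\ge1}2^{-i/2}\sqrt{\ln(2^{i+3}a)}\Big)=O_a(C/q).$$

We want the fabric to have the following property:

(G) For every $i$ and every set $S$ of $s_i$ resources in level $i$, the flows that miss $S$ have total load $Z_S\le C/2^{i+1}$.

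For a fixed $S$, the choice of $p_i$ gives $\mathrm EZ_S\le C/2^{i+3}$. We bound the tail as in [13]. Greedily assign to each flow $f$ a subset of $[0,2a]$ of measure $\rho_f$, so that flows sharing a node receive disjoint sets. This is possible because the node load is at most $a$.

Then $Z_S=\int_0^{2a}Z_x\,dx$, where $Z_x$ counts the flows that miss $S$ and whose set contains $x$. Each $Z_x$ is a sum of independent indicators. By Hölder's inequality,
$$\ln \mathrm Ee^{Z_S/(2a)}\le\frac1{2a}\int_0^{2a}\ln\mathrm Ee^{Z_x}\,dx\le\frac{(e-1)\,\mathrm EZ_S}{2a}.$$
Hence
$$\mathrm P(Z_S>C/2^{i+1})\le \exp\Big(-\frac{C}{2^{i+3}a}\Big)\le C^{-2s_i}.$$
There are at most $C^{s_i}$ sets $S$ in level $i$, so (G) fails with probability at most $\sum_iC^{-s_i}\le1/2$. By (1), we can fix a fabric that satisfies (G) and has the stated fan-out.

The hub is now a finite Markov chain. Let $I_i$ be the number of idle resources in levels $1,\dots,i$, with $I_0=0$. Put $\theta=1/(4q)$ and $V_i=e^{\theta I_i}$.

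In every state, $I_i$ increases at rate at most $C(1-2^{-i})$. If level $i$ has at least $s_i$ idle resources, then (G) and first fit imply that $I_i$ decreases at rate at least $C(1-2^{-i-1})$. In such a state the drift of $V_i$ is at most
$$C(e^\theta-1)V_i\big[(1-2^{-i})-(1-2^{-i-1})e^{-\theta}\big]\le-\theta\, C(e^\theta-1)V_i,$$
because $e^{-\theta}\ge1-\theta$ and $2^{-i-1}\ge2\theta$. In any other state, the drift is at most $C(e^\theta-1)V_i$, and $V_i\le e^{\theta s_i}V_{i-1}$. The stationary mean of the drift is zero, so
$$\theta\,\mathrm EV_i\le(1+\theta)e^{\theta s_i}\,\mathrm EV_{i-1}.$$
Since $1+1/\theta\le5q$ and $\sum_is_i\le q^2$, we obtain $\mathrm EV_L\le(5q)^Le^{\theta q^2}$.

A request can be blocked only when all the fully wired resources are busy. The number of idle resources is then $I_L$, and Markov's inequality completes the proof. ∎

We now turn to homogeneous traffic, the baseline scenario of [1]. Every pair of nodes has the same duration distribution and the same load $\rho$. With $h$ sessions in progress, requests are submitted at rate
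$$\lambda_h=\rho\binom{N-2h}{2}.$$
We call the load *critical* if $\lambda_C=C$. Let $B^*$ be the blocking probability of the fully wired hub with $C$ resources.

**Theorem 2.** *For critically loaded homogeneous traffic, $B^*=\Theta(C^{-1/2})$, and the following statements hold.*

*(i) For any duration distribution, any fabric of mean fan-out at most $d$, and any on-demand rule in a stationary regime, the blocking probability satisfies*
$$B\ge\frac{C}{2C+48d^2}.$$
*For exponential durations, also $B\ge B^*$.*

*(ii) There is an absolute constant $\kappa$ with the following property. If durations are exponential, $\ell\le\sqrt C$ and $\kappa\sqrt{C\ln C}\le d\le C$, then first fit on some fabric of fan-out at most $d$ achieves*
$$B\le B^*+O\Big(\frac C{d^2}+\frac{\ln^2C}{C}\Big).$$

*Under the assumptions of (ii), the least blocking probability is therefore $\Theta(C^{-1/2}+C/d^2)$.*

*Proof.* From $N\ge4C$ and $\lambda_C=C$ we get
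$$C\le\lambda_h\le6C,\qquad 0\le\lambda_h-\lambda_{h+1}\le8,\qquad\lambda_{C-i}\le C(1+2i/C)^2, \tag{2}$$
for indices in $\{0,\dots,C\}$. The node load is $2\lambda_0/N\le3$. Let $H$ be the stationary number of sessions. Little's law and the PASTA property give
$$1-B=\mathrm EH/\mathrm E\lambda_H. \tag{3}$$

Write $H^*$ for the number of sessions in the fully wired hub. By the product form and insensitivity results of [1], its distribution satisfies $h\pi^*_h=\lambda_{h-1}\pi^*_{h-1}$ for every duration distribution. With $g_h=\lambda_h\pi^*_h$, we have $1/B^*=\sum_hg_h/g_C$ and $g_{h-1}/g_h=h/\lambda_h$. For $h=C-i$, this ratio lies between $1-5i/C$ and $1-i/C$ by (2). Thus $g_{C-i}/g_C\le e^{-i(i-1)/(2C)}$ for all $i$, and $g_{C-i}/g_C\ge1/2$ for $i\le\sqrt{C/5}$. It follows that $1/B^*=\Theta(\sqrt C)$.

(i) Let resource $j$ be wired to $N_j$ ports, and let $\iota_j$ be the probability that it is idle. While it is idle, sessions start on it at rate at most $\rho\binom{N_j}2\le6C(N_j/N)^2$. By Little's law,
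$$1-\iota_j\le6C(N_j/N)^2\,\iota_j.$$
At least $C/2$ resources have $N_j\le2Nd/C$, and each of them has $\iota_j\ge1/(1+24d^2/C)$. By (2) and (3), $B\ge(C-\mathrm EH)/C=\sum_j\iota_j/C$. This proves the first bound.

For exponential durations, balancing the transitions between $h-1$ and $h$ sessions gives $h\pi_h\le\lambda_{h-1}\pi_{h-1}$, where $\pi$ is the distribution of $H$. So $\pi_h/\pi_h^*$ is nonincreasing, and $H$ is stochastically smaller than $H^*$. Since $\lambda_h$ is decreasing, (3) gives $B\ge B^*$.

(ii) Apply Theorem 1 with $a=6$. For $\kappa$ large enough, we can choose a permitted $q=\Theta(C/d)$ for which the fan-out is at most $d$. Take
$$y=\big\lceil q^2+4q\big(L\ln(5q)+\ln(6C)\big)\big\rceil=O(q^2+\ln^2C).$$
The probability in Theorem 1 is then at most $1/(6C)$. Hence requests that are blocked while at least $y$ resources are idle occur at mean rate at most $1$.

Couple the sparse hub with the birth–death chain $H^*$ as follows. While $H\le H^*$, each birth of $H^*$ coincides with a request at the sparse hub, and each departure from the sparse hub coincides with a death of $H^*$. This is possible because $\lambda_H\ge\lambda_{H^*}$. While $H>H^*$, the two move independently.

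Let $G=(H^*-H-y)^+$. It increases only when a birth of $H^*$ coincides with a blocked request and $H\le H^*-y\le C-y$. This happens at mean rate at most $1$. When $G$ is positive, it decreases at rate at least $H^*-H\ge G$. In a stationary version of the coupling, therefore, $\mathrm EG\le1$.

Thus $x=\mathrm E(H^*-H)^+\le y+1$. By (2) and (3),
$$1-B\ge\frac{\mathrm EH^*-x}{\mathrm E\lambda_{H^*}+8x}\ge1-B^*-\frac{9x}C.\qquad∎$$

### 5.2 Unknown Traffic with Strict Resource Reservation

A fabric is built once, but the traffic may change. We next show that this costs a logarithmic factor, even if no node offers more than a constant load.

**Theorem 3.** *Let every node have one qubit, and let $\sqrt{C\ell}\le d\le C/10^5$. Every fabric of mean fan-out at most $d$ has a set $S$ of resources with*
$$|S|\ge\frac1{200}\Big(\frac Cd\Big)^2\ln\frac Nd,$$
*and at least $9C/8$ disjoint pairs of ports that all miss $S$.*

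*Suppose that these pairs are the only flows, each with load $8$ and a common duration distribution. Then no resource of $S$ is ever used, whereas a fully wired hub with any $m\le C$ resources has all of them busy with stationary probability at least $1/(m+1)$.*

To prove the theorem, we choose $S$ at random among the lightly wired resources. We then show that the pairs missing $S$ cannot be concentrated on a few ports. The details are in Appendix A.

A sparse pool backed by a small fully wired reserve attains this order.

**Theorem 4.** *Let $a\ge1$, and let $\Delta$ be an integer with $8a\le\Delta<C$. Nodes may have any numbers of qubits. There is a fabric of fan-out at most*
$$\Delta+21\,C\sqrt{a\ell/\Delta}$$
*with the following property. For every strict-reservation traffic pattern of node load at most $a$, first fit with $\Delta$ spare resources accepts the same requests as the reference hub throughout $[0,t]$, except with probability at most $t\,e^{-\Delta/3}\sum_f\nu_f$.*

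*Proof.* Put $s=\lfloor\Delta/(8a)\rfloor$ and $r=\Delta-s$. Then $s\ge\Delta/(16a)$ and $r\ge\max\{7as,7\Delta/8\}$. Let $p=\sqrt{3\ell/s}$. If $p\ge1$, the fully wired fabric satisfies the bound, so assume $p<1$.

Include each crosspoint of the first $m+s$ resources with probability $p$. Wire the last $r$ resources, the *reserve*, to every port.

The probability that some $s$ disjoint pairs all miss some set of $s$ sparse resources is at most $\frac12N^{2s}N^se^{-p^2s^2}=\frac12$. Since $pC\ge3\ell$, (1) lets us fix a fabric with no such configuration and fan-out at most $r+3pC$. This is within the stated bound.

Imagine first that the reserve is unlimited, so that the hub accepts the same requests as the reference hub. At least $s$ sparse resources are always free. Among the pairs that miss the first $s$ of them, a maximal disjoint family has fewer than $s$ members. Hence, at each time, there is a set of fewer than $2s$ nodes, determined by the past, such that only sessions involving these nodes can enter the reserve.

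Fix a time $t'$, and let $X$ be the number of sessions then in the reserve. It is the final value of a counting process on $[0,t']$, which counts the sessions that enter the reserve and last beyond $t'$. Use the filtration that reveals each duration on arrival. The intensity of this process at time $\tau$ is at most
$$2s\max_k\sum_{f\ni k}\nu_f\,\mathrm P(\xi_f>t'-\tau),$$
so its compensator is at most $2as$. The exponential supermartingale of a counting process gives $\mathrm Ee^X\le e^{2as(e-1)}$. Therefore
$$\mathrm P(X\ge r)\le e^{2as(e-1)-r}\le e^{-r/2}\le e^{-\Delta/3}.$$

The real hub agrees with the imagined one until an arrival finds $r$ sessions in the reserve. Arrivals are Poisson, so the expected number of such arrivals in $[0,t]$ is at most $t\,e^{-\Delta/3}\sum_f\nu_f$. ∎

**Remark 1.** For fixed $a$ and $\Delta\le C^{2/3}$, the fan-out in Theorem 4 is $O(C\sqrt{\ell/\Delta})$. Equivalently, $\Delta=O((C/d)^2\ln N)$. This matches Theorem 3 up to a constant factor whenever $d\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

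### 5.3 Exact Emulation in All Service Models

The proof of Theorem 4 relies on Poisson arrivals, so it does not cover the retrials of the jump-over model. It also allows a small error. We now remove both restrictions.

**Theorem 5.** *Let $1\le\Delta<C$ be an integer. There are a fabric of fan-out at most*
$$200\,C\sqrt{\frac{\ln N\,\ln(2eC/\Delta)}{\Delta}}$$
*and an on-demand rule with the following property. Starting from the empty state, and for every sequence of requests and releases, the rule serves each request made while fewer than $m=C-\Delta$ connections are in progress.*

*With $\Delta$ spare resources, this hub therefore has the same session process as its reference hub, in each of the three service models.*

In particular, the two hubs have the same stationary distribution of sessions and the same blocking probability for every flow, and these are insensitive whenever those of the reference hub are.

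The rule protects collections of possible future requests. A *bundle* $T=(X,U)$ consists of a set $X$ of ports and a set $U$ of pairs of ports outside $X$. It *covers* a pair that belongs to $U$ or meets $X$. Put
$$\Gamma(T)=\bigcup_{u\in X}\Gamma(u)\cup\bigcup_{e\in U}\Gamma(e).$$
If $T$ covers $e$, then $\Gamma(e)\subseteq\Gamma(T)$.

Given parameters $D$ and $s$, the *weight* of $T$ is $w(T)=4D|X|+|U|$. Its *degree* is the maximum degree of the graph $U$. We call $T$ *admissible* if its weight is at most $2s$ and its degree is at most $2D$.

**Lemma 1.** *Suppose that $p=64\sqrt{\ell\ln(2eC/\Delta)/\Delta}$ is at most $1/2$. Then there are an integer $D\ge1$, a number $s\ge4D$ and a fabric of fan-out at most $3pC$ such that:*

- *(F1) every admissible bundle has $|\Gamma(T)|\ge w(T)$;*
- *(F2) every admissible bundle with $w(T)>s$ has $|\Gamma(T)|>m+2s$;*
- *(F3) any $D$ ports are together wired to all but at most $D-1$ resources.*

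The lemma is proved in Appendix B.

*Proof of Theorem 5.* If $p>1/2$, use the fully wired fabric. Otherwise use the fabric of Lemma 1. In a state whose set of free resources is $R$, define the *slack* of a bundle by
$$\sigma(T)=|\Gamma(T)\cap R|+\#\{\text{connections covered by }T\}-w(T).$$
A state is *safe* if it has at most $m$ connections and every admissible bundle has nonnegative slack. In a safe state, an admissible bundle of zero slack is *tight*. The empty state is safe by (F1). We show that safety can always be maintained.

*Step 1: releases preserve safety.* If $T$ covers the released connection, then the freed resource lies in $\Gamma(T)$, and $\sigma(T)$ is unchanged. Otherwise $\sigma(T)$ cannot decrease.

*Step 2: a tight bundle has weight at most $s$ and degree at most $D$.* We have $\sigma(T)\ge|\Gamma(T)|-m-w(T)$, so the weight bound follows from (F2).

Suppose that a port $u$ lies in more than $D$ pairs of $U$. Form $T'$ by deleting these pairs and adding $u$ to $X$. The weight increases by at least $2D$ and at most $4D$, so $T'$ is admissible. By (F3), applied to $D$ partners of $u$, the set $\Gamma(T')$ has at most $D-1$ resources outside $\Gamma(T)$. Also, $T'$ covers at most one more connection than $T$, since $u$ is in at most one connection. Thus
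$$\sigma(T')\le(D-1)+1-2D<0,$$
which contradicts safety.

*Step 3: tight bundles can be merged.* For tight bundles $T=(X,U)$ and $T'=(X',U')$, define
$$T\vee T'=\big(X\cup X',\ \{e\in U\cup U': e\text{ does not meet }X\cup X'\}\big),$$
$$T\wedge T'=\big(X\cap X',\ \{e\in U\cup U': \text{both }T\text{ and }T'\text{ cover }e\}\big).$$
A pair in $U\cap U'$ appears in both new bundles. A pair in $U\setminus U'$ appears only in $T\wedge T'$ if it meets $X'$, and only in $T\vee T'$ otherwise. Pairs in $U'\setminus U$ behave symmetrically. Hence
$$w(T\vee T')+w(T\wedge T')=w(T)+w(T').$$
By Step 2, both new bundles are admissible.

The bundle $T\vee T'$ covers exactly the pairs covered by $T$ or $T'$, and $\Gamma(T\vee T')=\Gamma(T)\cup\Gamma(T')$. The bundle $T\wedge T'$ covers only pairs covered by both, and $\Gamma(T\wedge T')\subseteq\Gamma(T)\cap\Gamma(T')$. It follows that
$$\sigma(T\vee T')+\sigma(T\wedge T')\le\sigma(T)+\sigma(T')=0.$$
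Both terms on the left are nonnegative, so $T\vee T'$ is tight.

*Step 4: requests can be served safely.* Let $e$ be requested in a safe state with fewer than $m$ connections. Merge all the tight bundles that do not cover $e$; the empty bundle is one of them. The result $T^*$ is tight and does not cover $e$.

Add $e$ to the pairs of $T^*$. By Step 2 the new bundle is admissible. Its weight is larger by one, and it covers the same connections. Since its slack is nonnegative, there is a free resource $j\in\Gamma(e)\setminus\Gamma(T^*)$. The rule gives $j$ to $e$.

Consider any admissible bundle $T$:

- If $T$ covers $e$, it loses one free resource and gains one connection, so its slack is unchanged.
- If $T$ does not cover $e$ and was tight, then $j\notin\Gamma(T)$, so its slack is unchanged.
- Otherwise its slack was a positive integer and falls by at most one.

The new state is therefore safe. ∎

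We can now state the thresholds for a number of spare resources that is negligible next to $\sqrt C$.

**Corollary 1.** *Let $C\to\infty$ with $N$ polynomial in $C$ and one qubit per node, and fix $a\ge8$.*

*(i) If $d=O(C^{3/4}\sqrt\ell)$, then every fabric of fan-out at most $d$ leaves $\Omega(\sqrt C)$ resources unusable under some traffic pattern of node load at most $a$.*

*(ii) If $d/(C^{3/4}\sqrt\ell)\to\infty$, then the guarantee of Theorem 4 holds with fan-out at most $d$ and some $\Delta=o(\sqrt C)$ satisfying $\Delta\ge C^{1/3}$.*

*(iii) If $d/(C^{3/4}\ell)\to\infty$, then the exact guarantee of Theorem 5 holds with fan-out at most $d$ and some $\Delta=o(\sqrt C)$.*

*Proof.* For (i), increase $d$ to a constant multiple of $C^{3/4}\sqrt\ell$. Then $\ln(N/d)\ge(\frac14-o(1))\ell$, and Theorem 3 applies.

For (ii) and (iii), let $\omega$ be the smaller of $\ln C$ and the ratio that tends to infinity. Take $\Delta=\lceil\sqrt C/\omega\rceil$. The fan-out in the corresponding theorem is then $O(d/\sqrt\omega)$. ∎

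## 6 Conclusion and Future Work

A large EGS can do without almost all of its crosspoints. Under the assumptions of Section 5, the threshold fan-out is $C^{3/4}$ for critically loaded homogeneous traffic, and $C^{3/4}\sqrt{\ln N}$ when one fabric must serve every pattern of bounded node load. These are scaling laws. We have not optimized the constants or run simulations, and the bounds give no saving for a hub as small as the eight-node example of [1].

Several questions remain:

- The fan-out in Theorem 5 has an extra factor $\sqrt{\ln(2eC/\Delta)}$ compared with the lower bound. We do not know whether exactness requires it.
- The rule of Theorem 5 examines exponentially many bundles, so an efficient version would be useful.
- Theorem 2(ii) assumes exponential durations, although the first lower bound in Theorem 2(i) does not.
- Fabrics with more stages trade photon loss against crosspoints, and our lower bounds do not apply to them.

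## Appendix A. Proof of the Lower Bound for Unknown Traffic

In this appendix we prove Theorem 3.

*The random set.* Choose disjoint sets $P_1,P_2$ of $n=\lfloor N/2\rfloor$ ports each. Then $n\ge2C$ and $n\ge2N/5$. Let $J$ consist of the $\lceil C/2\rceil$ resources with the fewest crosspoints. Each of them has at most $2Nd/C$ crosspoints.

For $j\in J$, let $\alpha_j$ and $\beta_j$ be the fractions of $P_1$ and $P_2$ wired to $j$. Then $\alpha_j+\beta_j\le p$, where $p=5d/C$. Put
$$z=\ln(N/d),\qquad\tau=z/8,\qquad\theta=\frac{4\tau}{p^2|J|}.$$
We have $\theta\sum_{j\in J}\alpha_j\beta_j\le\tau$. Also $\theta\le1/25$, because $d^2\ge C\ell$.

Put each $j\in J$ into $S$ independently with probability $1-e^{-\theta}$. Let $M$ be the largest number of disjoint pairs in $P_1\times P_2$ that miss $S$.

*The mean of $M$.* A pair $(u,v)\in P_1\times P_2$ misses $S$ with probability $e^{-x_{uv}}$, where $x_{uv}=\theta|\Gamma(u)\cap\Gamma(v)\cap J|$. The average of $x_{uv}$ is at most $\tau$. Call the pair *good* if $x_{uv}\le4\tau$; at least three quarters of the pairs are good.

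Give a good pair that misses $S$ the weight $w_{uv}=e^{x_{uv}}/n$, and give all other pairs weight zero. The total weight has mean at least $3n/4$. The weight $W_u$ of the pairs containing a port $u$ has mean at most $1$.

For good pairs $(u,v)$ and $(u,v')$, possibly equal, let $y=\theta|\Gamma(u)\cap\Gamma(v)\cap\Gamma(v')\cap J|$. Then $y\le4\tau$, and by convexity
$$\mathrm{Cov}(w_{uv},w_{uv'})=\frac{e^y-1}{n^2}\le\frac{y\,e^{4\tau}}{4\tau n^2}.$$
The sum of $y$ over all triples $(u,v,v')$ is $n^3\theta\sum_j\alpha_j\beta_j^2\le n^3p\tau$. Treating $P_2$ in the same way gives
$$\sum_{u\in P_1\cup P_2}\mathrm{Var}\,W_u\le npe^{4\tau}/2.$$

By König's theorem, some $M$ ports meet every pair in $P_1\times P_2$ that misses $S$. Summing $W_u$ over these ports shows that the total weight is at most
$$M+\Big(M\sum_{u\in P_1\cup P_2}(W_u-\mathrm EW_u)^2\Big)^{1/2}.$$
Taking means and applying Cauchy–Schwarz yields
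$$3n/4\le\mathrm EM+\big(\mathrm EM\cdot npe^{4\tau}/2\big)^{1/2}.$$
Since $e^{4\tau}=\sqrt{N/d}$ and $N/d\ge4\cdot10^5$, it follows that
$$\mathrm EM\ge\min\Big\{\frac{5n}8,\frac n{32pe^{4\tau}}\Big\}\ge\min\Big\{\frac{5C}4,\frac{C\sqrt{N/d}}{400}\Big\}=\frac{5C}4 .$$

*The size of $S$.* We have $\mathrm E|S|\ge\mu$, where $\mu=\theta|J|/2=z(C/d)^2/100$. The Chernoff bound gives
$$\mathrm P(|S|<\mu/2)\le e^{-\mu/8}\le e^{-z}=d/N.$$
Since $M\le n$, this event contributes at most $d/2\le C/8$ to $\mathrm EM$. Some outcome therefore has both $|S|\ge\mu/2$ and $M\ge9C/8$.

*The traffic.* Give each of these $M$ pairs load $8$. By the product form of [1], the fully wired hub has $h\le m$ sessions with probability proportional to $\binom Mh8^h$. The ratio of consecutive terms is $8(M-h+1)/h$, which exceeds $1$ for $h\le C$. So $h=m$ is the most likely of the $m+1$ values. ∎

## Appendix B. Existence of the Fabric for Exact Emulation

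In this appendix we prove Lemma 1. Write $\gamma=\ln(2eC/\Delta)>1$, so that $p^2\Delta=4096\,\ell\gamma$. Put
$$D=\lceil4\ell/p\rceil,\qquad h=\lfloor1/p\rfloor,\qquad k_0=\lfloor\Delta/(320\ell)\rfloor,\qquad s=80\ell k_0.$$
From $p\le1/2$ we get
$$k_0\ge\frac{\Delta}{640\ell},\qquad h+1\le4D\le\frac\Delta8\le s\le\frac\Delta4,\qquad\frac h{8D}\ge\frac1{80\ell}.$$

Include every crosspoint independently with probability $p$. Call a graph $F$ on the ports *thin* if its maximum degree is at most $h$, and write $\Gamma(F)=\bigcup_{e\in F}\Gamma(e)$.

We use Janson's inequality [14, Theorem 2.18(ii)]. Suppose that a random set contains each element independently, and let $Y_A$ indicate that it contains the member $A$ of a given family of sets. Then
$$\mathrm P\Big(\sum_AY_A=0\Big)\le\exp\Big(-\frac{(\sum_A\mathrm EY_A)^2}{\sum_{A\cap A'\ne\emptyset}\mathrm EY_AY_{A'}}\Big),$$
where the last sum is over ordered pairs, including $A=A'$.

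Apply this to the set of ports wired to a resource $j$ and the edges of a thin graph $F$ with $k$ edges. The numerator is $(kp^2)^2$, and the denominator is at most $kp^2+2khp^3\le3kp^2$. Thus, independently for different resources,
$$\mathrm P(j\notin\Gamma(F))\le e^{-kp^2/3}. \tag{4}$$

We claim that each of the following properties fails with probability at most $1/N$.

*(a) Every thin graph with $1\le k\le k_0$ edges has $|\Gamma(F)|\ge80\ell k$.* Apply Markov's inequality to $e^{-|\Gamma(F)|}$. By (4) and the bound $1-e^{-x}\ge(1-1/e)\min\{1,x\}$, a given $F$ fails with probability at most
$$\exp\Big(80\ell k-\frac C3\min\{1,kp^2/3\}\Big)\le N^{-26k}.$$
Here we used $C\ge320\ell k$ and $Cp^2\ge4096\ell$. There are at most $N^{2k}$ graphs with $k$ edges, and summing over $k$ proves the claim.

*(b) Every thin graph with $k_0$ edges has $|\Gamma(F)|>C-\Delta/2$.* Let $g=\lceil\Delta/2\rceil$. By (4), the failure probability is at most
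$$N^{2k_0}(eC/g)^ge^{-gk_0p^2/3}\le\exp\big(g/80+g\gamma-2.1\,g\gamma\big)\le e^{-g}\le1/N.$$

*(c) Property (F3) holds.* The probability that some $D$ ports and some $D$ resources share no crosspoint is at most $N^{2D}e^{-pD^2}\le N^{-2D}$.

*(d) The fan-out is at most $3pC$.* This follows from (1), since $pC\ge2\ell$.

As $N\ge8$, some fabric has all four properties. It remains to deduce (F1) and (F2).

Let $T=(X,U)$ be admissible, with weight $w>0$. We find a thin graph $F$ with at least $wh/(8D)\ge w/(80\ell)$ edges, all covered by $T$.

- If $|U|\ge w/2$, greedily colour the edges of $U$ with $4D$ colours so that each colour class is a matching. Let $F$ be the union of the $h$ largest classes.
- Otherwise $|X|\ge w/(8D)$. Let $F$ consist of disjoint stars with $h$ leaves each, one centred at each port of $X$. There are enough ports, because $(h+1)|X|\le w\le N$.

In both cases $\Gamma(F)\subseteq\Gamma(T)$.

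If $w\le s$, apply (a) to $\lceil w/(80\ell)\rceil\le k_0$ edges of $F$ to get $|\Gamma(T)|\ge w$. If $w>s$, apply (b) to $k_0$ edges of $F$ to get
$$|\Gamma(T)|>m+\Delta/2\ge m+2s\ge w.$$
This proves (F1) and (F2). ∎
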